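# Nested Local Optima and an Optimal Assortment Algorithm under a Mixture of Multinomial Logit and Independent Demand Models

Claude

*Autonomous unpublished manuscript*

We study the unconstrained assortment problem in which one customer segment follows the multinomial logit model, the other has independent demands, and all parameters are positive. An assortment is locally optimal if adding or dropping a single product does not raise its expected revenue. Local optima can be numerous and far from optimal. We show that any two of them are nested, so the products have an ordering whose prefixes include every local optimum. We compute such an ordering, and hence an optimal assortment, deterministically in $O(n\log n)$ operations on real numbers, where $n$ is the number of products. The earlier methods take at least quadratic time. We prove a matching lower bound for algebraic computation trees, even though either segment alone can be handled in linear time. When the data are multiples of $1/U$ and at most $U$, we find all extreme Pareto-efficient assortments for revenue and purchase probability in $O(n\log n\log(nU))$ operations. Lastly, we replace the logit denominator with a smooth function of the total preference weight that has a positive derivative. The local optima are then nested in all instances if and only if this function is concave.

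*Keywords:* Assortment optimization, multinomial logit, independent demand, local optima, prune and search.

## 1. Introduction

Much of the appeal of the multinomial logit model comes from the fact that it ranks the products. Once they are sorted by revenue, an optimal assortment is a prefix of the list. Cao et al. (2020) add a second segment of customers, each of whom wants one particular product and does not substitute. They show that the assortment problem remains tractable, but that the revenue ranking fails. The priority of a product now depends on the total preference weight of the optimal assortment, which is unknown. They overcome this circularity either with a linear program that has $\Theta(n^2)$ variables or by trying every ranking that the unknown weight could induce.

We ask what happens to a firm that adjusts its assortment one product at a time until no such change helps. At which assortments can it stop, and how are they related? Under the pure logit model, the firm stops only at an optimum. Under the mixture, it can stop at a poor assortment. It turns out, however, that the possible stopping points always form a chain. The mixture therefore ranks the products after all, and finding the ranking costs no more than sorting.

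**Main Contributions:** Our results concern unconstrained assortments with positive parameters.

*Nested Local Optima.* We show that any two locally optimal assortments are nested (Theorem 3.3). There are at most $n$ of them, and this bound is attained.

*Optimal Algorithm.* We compute an ordering that has all local optima as prefixes in $O(n\log n)$ operations (Theorem 5.1). The main step is a linear-time procedure that finds a subset comparable under inclusion with every local optimum, without finding any local optimum. In the algebraic computation tree model, every exact algorithm needs $\Omega(n\log n)$ operations (Theorem 5.2).

*Efficient Assortments.* Nesting gives a short proof of the comparative statics of Cao et al. (2020), valid for every choice of optimal solutions. For data of bounded precision, we compute the whole efficient frontier in nearly linear time (Theorem 6.1).

*Limits of Nesting.* When the logit denominator is replaced by a smooth function with a positive derivative, nesting holds in all instances exactly when the function is concave (Theorem 7.1). The concave case covers any number of logit segments that differ only in their no-purchase weights. In the other case, there can be exponentially many optimal assortments.

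**Related Literature:** The closest work is Cao et al. (2020). Their Theorem 3.3 describes an optimal assortment by a threshold among $n$ lines, and our Lemma 3.1 is the same observation for local optima. Following Rusmevichientong et al. (2010), they sweep the arrangement of these lines and obtain $O(n^3)$ candidates. Removing repetitions leaves $O(n^2)$ candidates, but the arrangement itself has quadratic size. We are not aware of an earlier subquadratic exact algorithm, or of a study of the local optima of this model.

Talluri and van Ryzin (2004) establish the revenue ranking for one logit segment. For two general logit segments the problem is NP-hard (Rusmevichientong et al. 2014), so no efficiently computable ranking exists unless P = NP. Ma (2023) shows that lotteries do not improve on assortments under the mixture. Barré et al. (2023) use supermodularity to obtain nested optimal assortments for the pure logit model with visibility constraints. Supermodularity makes the maximizers of a set function a lattice (Topkis 1978), but it does not make them a chain.

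Our algorithm uses the line-pairing technique of Dyer (1984) and Megiddo (1984). That technique needs a test for locating the solution relative to a line, which convexity usually supplies. Our objective has many local optima, so the work lies in constructing an auxiliary point that can be located in this way and that separates them.

**Organization:** Section 2 gives the model, and Section 3 proves nesting. Section 4 develops the splitting procedure, and Section 5 gives the algorithm and the lower bound. Section 6 treats the efficient frontier, Section 7 treats general denominators, and Section 8 concludes.

## 2. Problem Formulation

Each product $i\in N=\{1,\dots,n\}$ has a revenue $r_i>0$, a preference weight $v_i>0$ and an independent demand probability $\theta_i>0$. The independent segment has relative size $\lambda>0$. For $S\subseteq N$, let
$$V(S)=\sum_{i\in S}v_i,\qquad D(S)=1+V(S),\qquad A(S)=\sum_{i\in S}r_iv_i,\qquad R(S)=\frac{A(S)}{D(S)}.$$
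Here $R(S)$ is the revenue from the logit segment. The problem of Cao et al. (2020) is
$$\max_{S\subseteq N} f(S),\qquad f(S)=R(S)+\lambda\sum_{i\in S}r_i\theta_i. \tag{Mixture}$$
We call $S$ a *local optimum* if $f(S)\ge f(T)$ whenever $T$ differs from $S$ in one product.

Table 1 shows an instance with $r=(100,1,1)$, $v=(1,300,300)$, $\theta=(0.01,0.3,0.3)$ and $\lambda=1$. Its local optima are $\{1\}$ and $\{1,2,3\}$, and their revenues differ by a factor of more than 18. At the larger one, dropping a cheap product loses its independent demand and sends nearly all of its logit customers to the other cheap product.

| Assortment | $\varnothing$ | $\{1\}$ | $\{2\}$ or $\{3\}$ | $\{1,2\}$ or $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|
| Revenue | 0 | 51.00 | 1.30 | 2.62 | 1.60 | 2.76 |

**Table 1** An instance with two local optima.

We associate with product $i$ the increasing line
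$$g_i(d)=r_i+k_id,\qquad k_i=\lambda r_i\theta_i/v_i>0.$$
Then $f(S)=R(S)+\sum_{i\in S}v_ik_i$. Any positive slopes $k_i$ can be realized with $\sum_i\theta_i\le1$ by taking $\lambda$ large.

We count an addition, subtraction, multiplication, division, square root or comparison of real numbers as one operation. We use two standard facts. Medians can be found in linear time (Blum et al. 1973). Continuous knapsack problems can be solved in linear time by repeated median search (Balas and Zemel 1980).

## 3. Nested Local Optima

We begin by showing that a local optimum $S$ consists exactly of the products whose lines pass above the point $(D(S),R(S))$.

**Lemma 3.1 (Threshold Form)** *If $S$ is a local optimum, then $g_i(D(S))>R(S)$ for $i\in S$ and $g_i(D(S))<R(S)$ for $i\notin S$.*

*Proof:* Write $D=D(S)$ and $R=R(S)$. For $i\in S$ and $j\notin S$, direct computation gives
$$f(S)-f(S\setminus\{i\})=v_i\,\frac{g_i(D-v_i)-R}{D-v_i},\qquad f(S\cup\{j\})-f(S)=v_j\,\frac{g_j(D+v_j)-R}{D+v_j}.$$
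Thus $g_i(D)>g_i(D-v_i)\ge R$ and $g_j(D)<g_j(D+v_j)\le R$. ■

Our algorithm needs a fractional version of this condition in which some products are fixed. A *subproblem* is a pair $(F,I)$ of disjoint subsets of $N$. The products in $F$ are offered, those in $I$ are free, and the others are not offered. For $z\in[0,1]^I$, let
$$D(z)=D(F)+\sum_{i\in I}v_iz_i,\qquad A(z)=A(F)+\sum_{i\in I}r_iv_iz_i,\qquad R(z)=\frac{A(z)}{D(z)}.$$
For $d>0$, we say that $z$ *agrees with* the point $(d,\rho)$ if $z_i=1$ whenever $g_i(d)>\rho$ and $z_i=0$ whenever $g_i(d)<\rho$. If also $R(z)=\rho$, then the triple $(z,d,\rho)$ is *balanced*. By Lemma 3.1, a local optimum $S$ with $F\subseteq S\subseteq F\cup I$ yields a balanced triple with $d=D(S)$.

The next lemma, obtained by a revealed preference argument, is the source of all our structural results.

**Lemma 3.2 (Exchange Inequality)** *In one subproblem, let $z$ agree with $(d,\rho)$ and let $\hat z$ agree with $(\hat d,\hat\rho)$. Write $A,D$ and $\hat A,\hat D$ for their respective sums. Then*
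$$(A-\hat A)(\hat d-d)-(D-\hat D)(\rho\hat d-\hat\rho d)\ \ge\ 0. \tag{1}$$
*If both triples are balanced, then*
$$(\rho-\hat\rho)(\hat d\hat D-dD)\ \ge\ 0. \tag{2}$$

*Proof:* For each $i\in I$, agreement gives
$$(z_i-\hat z_i)\,\frac{g_i(d)-\rho}{d}\ \ge\ 0\ \ge\ (z_i-\hat z_i)\,\frac{g_i(\hat d)-\hat\rho}{\hat d}.$$
The slope $k_i$ cancels when we subtract the right side from the left, leaving
$$(z_i-\hat z_i)\Big(\frac{r_i-\rho}{d}-\frac{r_i-\hat\rho}{\hat d}\Big)\ge0.$$
Multiplying by $v_id\hat d$ and adding over $i$ gives (1). Substituting $A=\rho D$ and $\hat A=\hat\rho\hat D$ turns (1) into (2). ■

**Theorem 3.3 (Nested Local Optima)** *If $S$ and $T$ are local optima, then $S\subseteq T$ or $T\subseteq S$. In particular, there are at most $n$ local optima.*

*Proof:* Applying (2) in the subproblem $(\varnothing,N)$ gives $(R(S)-R(T))(D(T)^2-D(S)^2)\ge0$. After interchanging $S$ and $T$ if necessary, we have $D(S)\le D(T)$ and $R(S)\ge R(T)$. For $i\in S$, it follows that
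$$g_i(D(T))\ge g_i(D(S))>R(S)\ge R(T),$$
so $i\in T$ by Lemma 3.1. The empty set is not a local optimum, and a chain of nonempty subsets of $N$ has at most $n$ members. ■

The theorem guarantees an ordering whose prefixes include all local optima, but it does not say how to find one. We turn to that question next.

## 4. Splitting the Products in Linear Time

By (2), the points $(\sqrt{dD(z)},\rho)$ obtained from balanced triples lie on a nonincreasing curve. This curve contains $(D(S),R(S))$ for every local optimum $S$ in the subproblem. Any point of the curve therefore separates the smaller local optima from the larger ones. We will intersect the curve with a line chosen so that the resulting split of the products is fairly even.

Fix a subproblem $(F,I)$ for which $A(F)$ and $D(F)$ are known, and a *pivot line* $\rho=\bar r+\bar kd$ with $\bar r,\bar k>0$. Let
$$Q(\rho)=\big((\rho-\bar r)^+/\bar k\big)^2 .$$
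A *crossing* is a balanced triple $(z,d,\rho)$ with $dD(z)=Q(\rho)$. We call $\rho$ its height. Since $d>0$, the height exceeds $\bar r$.

**Lemma 4.1 (Existence of a Crossing)** *Either $R(z)\le\bar r$ for all $z\in[0,1]^I$, or a crossing exists. All crossings of a subproblem have the same height.*

*Proof:* Let $d(z)=Q(R(z))/D(z)$. Consider the continuous map that replaces each $z_i$ by the projection of $z_i+g_i(d(z))-R(z)$ onto $[0,1]$. By Brouwer's theorem, it has a fixed point $z$.

If $d(z)>0$, then $(z,d(z),R(z))$ is a crossing. If $d(z)=0$, then $R(z)\le\bar r$. Moreover, $z_i=1$ when $r_i>R(z)$ and $z_i=0$ when $r_i<R(z)$. Thus $z$ maximizes $A(y)-R(z)D(y)$ over $y\in[0,1]^I$, with value zero. It follows that $R(y)\le R(z)\le\bar r$ for all $y$.

For two crossings, (2) reads $(\rho-\hat\rho)(Q(\hat\rho)-Q(\rho))\ge0$. Since $Q$ is strictly increasing above $\bar r$, the heights are equal. ■

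Let $\rho^*$ be the common height, and set $\rho^*=\bar r$ if there is no crossing. The latter case occurs exactly when $C(\bar r)\le0$, where
$$C(a)=\max_{z\in[0,1]^I}\{A(z)-aD(z)\}=A(F)-aD(F)+\sum_{i\in I}v_i(r_i-a)^+ .$$
In the next lemma, we locate a crossing relative to a given line.

**Lemma 4.2 (Line Test)** *Let $(z^*,d^*,\rho^*)$ be an unknown crossing. Given a line $\rho=a+kd$ with $k\ge0$, in $O(|I|+1)$ operations we can either compute $\rho^*$, or establish that $(d^*,\rho^*)$ is off the line and determine its side.*

*Proof:* Write $A^*=A(z^*)$ and $D^*=D(z^*)$.

*Case 1: $k=0$.* If $a\le\bar r$, then $\rho^*>a$, so assume that $a>\bar r$. Let $J=\{i\in I:r_i<a\}$. For $i\in J$, let $c_i=v_i(a-r_i)$ and $d_i=(a-r_i)/k_i$. A triple $(z,d,a)$ is balanced exactly when:

- $z_i=1$ for $i\in I\setminus J$;
- for $i\in J$, we have $z_i=1$ if $d_i<d$ and $z_i=0$ if $d_i>d$;
- $\sum_{i\in J}c_iz_i=C(a)$.

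If $C(a)<0$, then $R(z)<a$ for all $z$, so $\rho^*<a$. If $C(a)>\sum_{i\in J}c_i$, then $\rho^*>a$. Indeed, $\rho^*\le a$ would force $z_i^*=1$ on $I\setminus J$, giving the contradiction $A^*-aD^*\ge C(a)-\sum_{i\in J}c_i>0$.

In the remaining case, the balanced triples at height $a$ arise by filling a knapsack of capacity $C(a)$ in increasing order of $d_i$. Group together the products with equal $d_i$. If no group is partly filled, then $z$ is unique and $d$ ranges over an interval. If one group is partly filled, then $d$ is unique, and $D(z)$ ranges between the optimal values of two continuous knapsack problems on that group. Either way, the attainable values of $dD(z)$ form a nonempty interval, which median search finds in linear time.

If this interval contains $Q(a)$, then there is a crossing of height $a$, so $\rho^*=a$. Otherwise $\rho^*\ne a$. Suppose that the interval lies above $Q(a)$. If $\rho^*<a$, then (2) gives $Q(\rho^*)=d^*D^*>Q(a)$, which is impossible. Hence $\rho^*>a$. Symmetrically, $\rho^*<a$ if the interval lies below $Q(a)$.

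*Case 2: $k>0$.* For $d>0$ and $z$ agreeing with $(d,a+kd)$, consider
$$H=A(z)-aD(z)-kQ(a+kd).$$
We have $g_i(d)-(a+kd)=(r_i-a)+(k_i-k)d$. As $d$ grows, $z_i$ can therefore only fall if $r_i>a$ and only rise if $r_i<a$. Since $z_i$ has coefficient $v_i(r_i-a)$ in $H$, the value of $H$ is nonincreasing in $d$. It has at most $|I|$ jumps, and fractional choices of $z$ fill each jump. It tends to $C(a)-kQ(a)$ as $d\downarrow0$, and to $-\infty$ as $d\to\infty$.

Suppose first that $C(a)\le kQ(a)$. If $\rho^*\ge a+kd^*$, then $\rho^*>\max\{a,\bar r\}$, and
$$C(a)\ge(\rho^*-a)D^*\ge kd^*D^*=kQ(\rho^*)>kQ(a),$$
a contradiction. Thus the crossing is strictly below the line.

Otherwise, some pair $(z,d)$ with $d>0$ has $H=0$. We find one in linear time by median search over the jumps, keeping running sums for the discarded products and finishing with a linear or quadratic equation. Let $\rho=a+kd$, and run Case 1 at height $\rho$. Unless it returns $\rho^*$, we know that $\rho\neq\rho^*$.

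Now apply (1) to $z$ and $z^*$. Substituting $A(z)=aD(z)+kQ(\rho)$, $A^*=\rho^*D^*$ and $d^*D^*=Q(\rho^*)$, and collecting terms, we obtain
$$\big(Q(\rho)-dD(z)\big)\,\big(a+kd^*-\rho^*\big)\ \ge\ (\rho-\rho^*)\big(Q(\rho)-Q(\rho^*)\big).$$
The right side is positive because $\rho\ne\rho^*$ and $\rho^*>\bar r$. Therefore $a+kd^*-\rho^*$ is nonzero and has the sign of the known number $Q(\rho)-dD(z)$. ■

The line test lets us apply the pairing technique of Dyer (1984) and Megiddo (1984).

**Lemma 4.3 (Computing the Height)** *We can compute $\rho^*$ in $O(|I|+1)$ operations.*

*Proof:* If $C(\bar r)\le0$, then $\rho^*=\bar r$. Otherwise, fix a crossing $(z^*,d^*,\rho^*)$. Suppose that we learn that $g_i(d^*)-\rho^*$ is nonzero, together with its sign. We move $i$ to $F$ if the sign is positive and delete $i$ otherwise. The triple remains a crossing of the smaller subproblem, so $\rho^*$ is unchanged by Lemma 4.1. When no free product remains, $\rho^*=A(F)/D(F)$.

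It is therefore enough to show that, with $m$ free products, $O(m)$ operations either return $\rho^*$ or remove at least $m/24$ products. Let $k$ be a median of their slopes. If at least $m/3$ lines have slope $k$, then test the one with the median intercept. The answer settles at least half of these parallel lines.

Otherwise, more than $m/6$ slopes exceed $k$ and more than $m/6$ are below $k$. Form $\lceil m/6\rceil$ disjoint pairs with one line of each kind, and compute the intersection point of each pair. Use the coordinates $X=\rho$ and $Y=\rho-kd$. In these coordinates, line $i$ has slope $1-k/k_i$, so the two lines of a pair have slopes of opposite signs.

Test the line on which $X$ equals its median over the intersection points. Keep the points, at least half of them, that lie on this line or on the side opposite to the crossing. Then test the line on which $Y$ equals its median over the kept points.

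For at least a quarter of the pairs, we now know which open quadrant around the intersection point contains the crossing. One of the two lines of the pair misses that quadrant, and its product is settled. ■

It remains to choose the pivot line.

**Lemma 4.4 (Even Split)** *Let $|I|=m\ge2$. In $O(m)$ operations, we can partition $I$ into $I_1$ and $I_2$, each of size at most $5m/6$, such that every local optimum $S$ with $F\subseteq S\subseteq F\cup I$ satisfies $S\subseteq F\cup I_1$ or $S\supseteq F\cup I_1$.*

*Proof:* Let $\bar k$ be a median slope, and form $\lfloor m/2\rfloor$ disjoint pairs $(i,j)$ with $k_i\le\bar k\le k_j$. For each pair, take a convex combination of $g_i$ and $g_j$ that has slope $\bar k$. Let $\bar r$ be a median of the intercepts of these combinations. Compute $\rho^*$ for this pivot line, and let $t=(\rho^*-\bar r)/\bar k$, so that $t^2=Q(\rho^*)$. Define
$$I^+=\{i\in I:g_i(t)>\rho^*\},\qquad I^-=\{i\in I:g_i(t)<\rho^*\}.$$

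At least half of the combinations take a value of at least $\bar r+\bar kt=\rho^*$ at $t$. Each of the corresponding pairs has a member outside $I^-$. Since $\lfloor m/2\rfloor/2\ge m/6$, we get $|I^-|\le5m/6$. In the same way, $|I^+|\le5m/6$. Distribute the remaining products so that $I_1\supseteq I^+$ and $I_2\supseteq I^-$ are as close in size as possible. Since $\lceil m/2\rceil\le5m/6$, both sizes are at most $5m/6$.

Let $S$ be as in the statement. If there is a crossing, then (2) gives $(R(S)-\rho^*)(t^2-D(S)^2)\ge0$. If there is none, then $t=0$ and $R(S)\le\rho^*$. Thus one of the following holds.

- $D(S)\le t$ and $R(S)\ge\rho^*$. Each $i\in S\cap I$ then has $g_i(t)\ge g_i(D(S))>\rho^*$, so $S\cap I\subseteq I^+\subseteq I_1$.
- $D(S)\ge t$ and $R(S)\le\rho^*$. Each $i\in I\setminus S$ then has $g_i(t)\le g_i(D(S))<\rho^*$, so $I\setminus S\subseteq I^-\subseteq I_2$. ■

## 5. Complexity of Assortment Optimization

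Applying the split recursively produces the ordering.

**Theorem 5.1 (Ordering the Products)** *A deterministic algorithm computes, in $O(n\log n)$ operations, an ordering of $N$ in which every local optimum is a prefix. The* Mixture *problem can be solved within the same bound.*

*Proof:* For a subproblem $(F,I)$, we order $I$ so that each local optimum between $F$ and $F\cup I$ is the union of $F$ and a prefix. This is trivial if $|I|\le1$. Otherwise, apply Lemma 4.4, recurse on $(F,I_1)$ and $(F\cup I_1,I_2)$, and place the ordering of $I_1$ before that of $I_2$. By the lemma, each local optimum in question belongs to one of the two subproblems, so induction gives correctness.

The sums $A(F\cup I_1)$ and $D(F\cup I_1)$ are obtained in $O(|I|)$ operations. The free sets at any one depth are disjoint, and the depth is $O(\log n)$. Starting from $(\varnothing,N)$, the total is $O(n\log n)$. An optimal assortment is a local optimum, and running sums evaluate all prefixes in $O(n)$ operations. ■

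Neither segment alone requires the logarithm. With only independent demand, it is optimal to offer everything. With only the logit segment, the optimal revenue is the root of $\sum_iv_i(r_i-\rho)^+=\rho$, which median search finds in linear time. In the next theorem, we show that the logarithm is necessary for the mixture.

We use the following result of Ben-Or (1983). An algebraic computation tree with the operations of Section 2 that decides membership in a subset of $\mathbb R^n$ with $M$ connected components has depth at least $c\log M-O(n)$, for an absolute constant $c>0$.

**Theorem 5.2 (Lower Bound)** *Any algebraic computation tree that finds an optimal solution or the optimal value of the* Mixture *problem has depth $\Omega(n\log n)$, even when all preference weights equal one.*

*Proof:* The permutations of $(1,\dots,n)$ form a set with $n!$ components. It suffices to decide membership in this set with $O(n)$ operations and one Mixture problem on $n+1$ products.

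Given $x\in\mathbb R^n$, reject unless $x\in[1,n]^n$, $\sum_ix_i=\sum_ii$ and $\sum_ix_i^2=\sum_ii^2$. Create products $0,1,\dots,n$ with $r_0=2n+3$ and $r_i=x_i$ for $i\ge1$. Give every product $v_i=1$ and $k_i=1/2$, for example by taking $\lambda=n+1$ and $\theta_i=1/(2\lambda r_i)$.

Product 0 is in every optimal assortment by Lemma 3.1, because $r_0$ exceeds every value of $R$. For $S\subseteq\{1,\dots,n\}$ with $|S|=s$, we have
$$f(S\cup\{0\})-f(\{0\})=\frac{1}{2+s}\Big(\sum_{i\in S}x_i-\frac{s(2n+1-s)}2\Big). \tag{3}$$
The subtracted term is the sum of the $s$ largest numbers among $1,\dots,n$. Thus the optimal value equals $f(\{0\})$ exactly when $x$ is majorized by $(1,\dots,n)$. This means that $x$ is a convex combination of the permutations of $(1,\dots,n)$ (Rado 1952). These permutations lie on a sphere that also contains $x$, so this happens exactly when $x$ is one of them. ■

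Taking $x_i=n+1-i$ in (3) makes $\{0,1,\dots,s\}$ optimal for every $s=0,\dots,n$. This instance has as many local optima as products, so the count in Theorem 3.3 is tight.

## 6. Efficient Assortments and Network Revenue Management

Let $\mathsf{Dem}(S)=V(S)/D(S)+\lambda\sum_{i\in S}\theta_i$ be the scaled purchase probability. Adding $\delta$ to every revenue gives the problem
$$\max_{S\subseteq N}\ \{f(S)+\delta\,\mathsf{Dem}(S)\},\qquad \delta>-\max_ir_i. \tag{Parametric Mixture}$$
A positive $\delta$ rewards purchases, and a negative $\delta$ is the opportunity cost of a single resource. We call an assortment *extreme efficient* if it is the unique optimum for some $\delta$.

Part (a) of the next theorem is Theorem 4.1 of Cao et al. (2020) without a tie-breaking rule. We include it because part (b) needs this form, and because nesting gives a short proof.

**Theorem 6.1 (Efficient Frontier)**

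*(a) Every optimal solution at $\delta$ is contained in every optimal solution at any $\delta'>\delta$. The same holds when $\lambda$ increases.*

*(b) Suppose that all $r_i$, $v_i$ and $\lambda\theta_i$ are multiples of $1/U$ and at most $U$, for an integer $U\ge2$. Then $O(n\log n\log(nU))$ operations suffice to compute an ordering in which every extreme efficient assortment is a prefix.*

*Proof:* An optimal solution has positive value, so it contains a product with $r_i+\delta>0$. It contains no product with $r_i+\delta\le0$, since removing all such products would strictly improve it. By Theorem 3.3, applied to the products with $r_i+\delta>0$, the optimal solutions at each $\delta$ form a chain.

The value of $S$ is affine in $\delta$, and its slope $\mathsf{Dem}(S)$ strictly increases along a chain. Hence the smallest optimal solution is the unique optimum just below $\delta$, and the largest is the unique optimum just above $\delta$. There are finitely many breakpoints, so (a) follows. For $\lambda$, the same argument applies with the slope $\sum_{i\in S}(r_i+\delta)\theta_i$.

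For (b), each of $f(S)$ and $\mathsf{Dem}(S)$ is a ratio of integers bounded by $(nU)^{O(1)}$. All breakpoints, as well as $-\max_ir_i$, are therefore ratios of integers bounded in absolute value by some $M=(nU)^{O(1)}$. Distinct such ratios differ by at least $1/M^2$. Thus each extreme efficient assortment is the unique optimum at some point of a grid of mesh $1/(2M^2)$ on $(-\max_ir_i,\,M+1]$.

We bisect this grid without listing it, as is done for nested minimum cuts (Gallo et al. 1989). Suppose that all optimal solutions for a range of grid points lie between $F$ and $F\cup I$. At the middle point, set aside the free products with nonpositive revenue and use the proof of Theorem 5.1 to find an optimal solution $S$. Carrying $A(F)$ and $V(F)$ along, this takes $O(|I|\log n)$ operations.

By (a), the lower half of the range has the subproblem $(F,S\setminus F)$, and the upper half has $(S,I\setminus S)$. We recurse until the range or the free set is empty, and concatenate the resulting orderings. The free sets at one depth are disjoint, and the depth is $O(\log M)$. ■

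Theorem 5.1 also applies to the choice-based linear program for network revenue management. Its column generation subproblem is a Mixture problem with revenues reduced by the bid prices, in which products with nonpositive net revenue can be discarded. With $\ell$ resources, generating a column therefore takes $O(\ell n+n\log n)$ operations.

## 7. Beyond a Single Logit Segment

To see which feature of the logit model produces nesting, let the first segment purchase $i\in S$ with probability $v_i/h(V(S))$. We assume that $h:[0,\infty)\to(0,\infty)$ is twice continuously differentiable, with $h'>0$ and $h(V)\ge V$. The objective becomes
$$f(S)=\frac{A(S)}{h(V(S))}+\sum_{i\in S}v_ik_i .$$

For example, consider logit segments with shares $\beta_j$, common preference weights and no-purchase weights $w_j>0$. They give $1/h(V)=\sum_j\beta_j/(w_j+V)$. This $h$ is a weighted harmonic mean of affine functions, so it is concave. The single logit model, where $h$ is affine, lies on the boundary of the condition in the next theorem.

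**Theorem 7.1 (Concavity and Nesting)** *If $h$ is concave, then any two local optima are nested. If $h$ is not concave, then for every $p\ge1$ there is an instance with $2p+1$ products and $\binom{2p}{p}$ pairwise incomparable optimal assortments.*

*Proof:* Extend $f$ to $z\in[0,1]^N$, and let $\rho=Ah'(V)/h(V)\ge0$. Differentiating gives
$$\frac{\partial f}{\partial z_i}=\frac{v_i}{h}\big(g_i(h)-\rho\big),\qquad \frac{\partial^2f}{\partial z_i^2}=\frac{v_i^2}{h^2}\big(2h'\,(\rho-r_i)-Ah''\big). \tag{4}$$

Assume that $h$ is concave. Where the first derivative vanishes, we have $\rho-r_i=k_ih>0$, so the second derivative is positive. Along coordinate $i$, the first derivative is therefore positive beyond any point where it is nonnegative. It follows that, at a local optimum $S$, this derivative is positive for $i\in S$ and negative for $i\notin S$. In other words, Lemma 3.1 holds with the point $(h(V),\rho)$ in place of $(D,R)$.

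Take two local optima with weights $V\le\hat V$ and points $(d,\rho)$ and $(\hat d,\hat\rho)$. If $V=\hat V$, then $d=\hat d$, and the assortment with the higher point is contained in the other. If $V<\hat V$, let
$$s=h'(V),\qquad \hat s=h'(\hat V),\qquad \bar s=\frac{\hat d-d}{\hat V-V}.$$
Concavity gives $s\ge\bar s\ge\hat s>0$. Substituting $A=\rho d/s$, $\hat A=\hat\rho\hat d/\hat s$ and $\hat D-D=(\hat d-d)/\bar s$ in (1) yields
$$\rho\Big(\frac{\bar s}{s}\,d+\hat d\Big)\ \ge\ \hat\rho\Big(\frac{\bar s}{\hat s}\,\hat d+d\Big).$$
The left side is at most $\rho(d+\hat d)$, and the right side is at least $\hat\rho(d+\hat d)$. Hence $\rho\ge\hat\rho$. Together with $d<\hat d$, this gives nesting as in Theorem 3.3.

Now assume that $h$ is not concave, and choose $V^*>0$ with $h''(V^*)>0$. In what follows, $h$, $h'$ and $h''$ without an argument are evaluated at $V^*$. Choose $\epsilon>0$ with $2\epsilon(h')^2<hh''$, and let $A^*=(1+\epsilon)h/h'$.

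For a small $\eta>0$, create $2p$ identical products with revenue 1, weight $\eta$ and slope $\epsilon/h$. Add one product with weight $V^*-p\eta$ and revenue $(A^*-p\eta)/(V^*-p\eta)$. Make its slope so large that every optimal assortment contains it.

Up to an additive constant, offering this product with $j$ of the others earns
$$\psi(V)=\frac{A^*+V-V^*}{h(V)}+\frac{\epsilon V}{h}\qquad\text{at }V=V^*+(j-p)\eta .$$
By the computation in (4), we have $\psi'(V^*)=0$ and $\psi''(V^*)=(2\epsilon h'-A^*h'')/h^2<0$. The function $\psi$ does not depend on $\eta$. For small $\eta$, the optimal assortments are therefore exactly those with $j=p$. ■

## 8. Conclusions

Adding independent demand to the logit model creates local optima, but they form a chain. The inequality behind this fact also separates them in linear time, which shows that the unconstrained assortment problem has algebraic complexity $\Theta(n\log n)$.

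Several questions remain. Our bound for the efficient frontier depends on the precision of the data, and we do not know whether a nearly linear bound holds for arbitrary real data. For a general concave denominator, we proved nesting but did not extend the $O(n\log n)$ algorithm. We have also not tested the algorithm numerically, and the constants in Lemma 4.3 were chosen to keep the proof short.
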